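# On the Parametric Criterion in Nonlinear Fractional Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theorem of Jagannathan and Dinkelbach characterizes the maximum of a ratio with positive denominator by means of a parametric program. This note proves the theorem, on an arbitrary feasible set, in one reversible step. The proof is shorter than Dinkelbach's, but its idea is known, and it is not claimed to be simpler than every existing proof. Convergence of Dinkelbach's algorithm is then derived from a single inequality, provided that the subproblems have solutions, the ratio and the denominator are bounded above, and the starting value does not exceed some feasible ratio. These conditions hold in Dinkelbach's setting. Examples are given in the Appendix.

## 1. Introduction

A ratio $N/D$ can be maximized by maximizing differences $N-qD$ for suitable values of a parameter $q$. Isbell and Marlow [3] did this for linear functions, and Jagannathan [4] established the general relationship between the two problems. Dinkelbach [2] gave a simpler proof of that relationship, with a separate argument for each implication. He also based an algorithm on it, supported by five lemmas on the optimal value of the parametric problem. Schaible [6] later obtained error estimates and superlinear convergence, and Crouzeix, Ferland and Schaible [1] extended the method to several ratios.

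The aim of this note was a proof of the theorem simpler than any now known. **That aim is met only in part.** Section 2 reduces Dinkelbach's two arguments to one multiplication by $D(x)$. However, this multiplication already underlies his proof, and it is folklore that $N-qD$ and $N/D-q$ have the same sign. A recent explicit instance, and the closest to the treatment here, is in Kotłowski, Wydmuch and Dembczyński [5, Section 4 and Appendix E.2]. The gain is therefore one of presentation. I have found no different argument that is simpler.

There is more to remove from the convergence proof in [2]. Section 3 gives one that uses none of the five lemmas, and Section 4 relates it to earlier work. No cited result is used in any proof.

## 2. The Equivalence of the Fractional and Parametric Problems

Let $S$ be a nonempty set, and let $N$ and $D$ be real-valued functions on $S$ with

$$D(x)>0\quad\text{for all }x\in S.$$

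Write $r(x)=N(x)/D(x)$. The two problems are

$$\text{(I)}\qquad \max\{r(x)\mid x\in S\},$$

$$\text{(II)}\qquad F(q)=\max\{N(x)-qD(x)\mid x\in S\},\qquad q\in\mathbb R.$$

An equation containing "max" includes the assertion that the maximum is attained.

**Theorem 1** (Jagannathan, Dinkelbach): *Let $x_0\in S$ and $q_0\in\mathbb R$. Then*

$$\text{(a)}\qquad q_0=r(x_0)=\max\{r(x)\mid x\in S\}$$

*holds if and only if*

$$\text{(b)}\qquad 0=N(x_0)-q_0D(x_0)=\max\{N(x)-q_0D(x)\mid x\in S\}.$$

**Proof:** Statement (a) says that $r(x)-q_0\le 0$ for all $x\in S$, with equality at $x_0$. Multiplication by $D(x)>0$, a reversible step, turns this into (b). ∎

Reading $\ge$ for $\le$ proves the theorem with "min" in place of "max".

Statement (b) is the condition written $F(q_0)=F(q_0,x_0)=0$ in [2]. Theorem 1 thus contains the full theorem of that paper. The compactness, connectedness and continuity assumed there are not needed for the equivalence.

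When $S$ is compact and $N,D$ are continuous, all the maxima exist. Theorem 1 then shows that the optimal value of (I) is the only zero of $F$, and that for this value of $q$ the two problems have the same solutions.

## 3. Convergence of the Method for Solving Fractional Programs

For a tolerance $\delta>0$, Dinkelbach's algorithm runs as follows.

**(A)** Choose $q_1$ such that $q_1\le r(x)$ for some $x\in S$, and put $k=1$.

**(B)** Find a solution $x_k$ of (II) for $q=q_k$.

**(B₁)** If $F(q_k)<\delta$, stop and return $x_k$.

**(B₂)** Otherwise put $q_{k+1}=r(x_k)$, increase $k$ by one, and repeat (B).

Step (A) covers both starting rules of [2]: a feasible ratio, or the value $0$ when $\max N\ge0$.

**Theorem 2:** *Suppose that $q_0=\sup\{r(x)\mid x\in S\}$ is finite, that $0<D\le M$ on $S$ for a constant $M$, and that (II) has a solution for each $q\in[q_1,q_0]$, where $q_1$ is chosen as in (A). If the iteration is continued without the test (B₁), then*

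$$q_1\le q_2\le\cdots,\qquad q_k\to q_0,\qquad 0\le F(q_k)\to0.$$

*In particular, with the test in force, the algorithm stops for every $\delta>0$.*

**Proof:** The choice of $x_k$ and the equation $N(x_k)=q_{k+1}D(x_k)$ give

$$D(x)\,\bigl(r(x)-q_k\bigr)\;\le\;F(q_k)\;=\;D(x_k)\,(q_{k+1}-q_k)\qquad\text{for all }x\in S.\tag{1}$$

a) For each $k$ there is an $x\in S$ with $q_k\le r(x)$, by (A) or (B₂). Hence $q_k\le q_0$. Inserting this $x$ in (1) gives $F(q_k)\ge0$ and $q_{k+1}\ge q_k$. Thus $q_k$ tends to a limit $q^*\le q_0$.

b) Since $0<D(x_k)\le M$, the right side of (1) tends to zero. Hence $F(q_k)\to0$. Passing to the limit in (1) with $x$ fixed gives $r(x)\le q^*$ for every $x\in S$. Therefore $q^*=q_0$. ∎

The boundedness and solvability assumptions hold whenever $S$ is compact and $N,D$ are continuous. The concavity and convexity assumptions of [2] serve only to make step (B) a concave program.

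## 4. Concluding Remarks

The proof of Theorem 2 uses no convexity, continuity or monotonicity of $F$. It also supplies a step left unproved in [2]. There the relation $F(q_k)\to0$ is justified by reference to the stopping test, without showing that the test is eventually satisfied.

Inequality (1) also bounds the error. Suppose in addition that $D\ge m>0$ on $S$, as in the compact and continuous case. Since $F(q_k)\ge0$, (1) gives $r(x)-q_k\le F(q_k)/m$ for all $x\in S$. Taking the supremum, we obtain

$$q_0-q_k\;\le\;\frac{F(q_k)}{m}\;\le\;\frac Mm\,(q_{k+1}-q_k).$$

As $r(x_k)\ge q_k$, the point returned in (B₁) satisfies $q_0-r(x_k)<\delta/m$, and it is optimal if $F(q_k)=0$. Comparing the outer terms gives

$$q_0-q_{k+1}\le\Bigl(1-\frac mM\Bigr)(q_0-q_k).$$

Neither (1) nor these consequences should be regarded as new. The equality in (1) is the familiar description of the algorithm as Newton's method for $F$, and error estimates of this kind go back to Schaible [6]; see also [1]. Sharp worst-case rates are determined by Wang, Chen and Xia [7].

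## Appendix

**A numerical example.** Take $N(x)=x$ and $D(x)=1+x^2$ on $S=[0,2]$. Since

$$N(x)-\tfrac12D(x)=-\tfrac12(x-1)^2,$$

Theorem 1 gives $q_0=1/2$ and $x_0=1$. For $q\ge1/4$, problem (II) is solved by $x=1/(2q)$. Starting from $q_1=r(2)$, the first two iterations are as follows.

| $k$ | $q_k$ | $x_k$ | $F(q_k)$ | $q_{k+1}$ |
|---|---|---|---|---|
| 1 | $2/5$ | $5/4$ | $9/40$ | $20/41$ |
| 2 | $20/41$ | $41/40$ | $81/3280$ | $1640/3281\approx0.49985$ |

**The condition $D>0$ cannot be weakened to $D\ne0$.** Let $S=\{u,v\}$, with $N(u)=0$, $D(u)=1$ and $N(v)=D(v)=-1$. Then (b) holds for $q_0=0$ and $x_0=u$, but (a) fails because $r(v)=1$.

**Attainment in (b) cannot be dropped.** Let $S=(0,1]$ and $N(x)=D(x)=x$. Then $\sup\{N(x)-qD(x)\mid x\in S\}=0$ for every $q\ge1$, although the ratio is identically $1$.
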